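# Exact Conditions for Complete Moving Target Defense Against False Data Injection Attacks on DC State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving target defense (MTD) exposes false data injection (FDI) attacks by changing branch susceptances after the attacker has learned them. Zhang et al. showed that, with $n+1$ buses, an MTD detects every such attack only if there are at least $2n$ branches and the perturbed ones cover all buses. These conditions are not sufficient. In this paper, under the noiseless DC model, we determine the smallest attainable dimension of the stealthy attack space. The formula holds for every connected network, observable placement of flow and injection meters, set of perturbable branches, and number of stages during which the attack vector stays fixed. It yields a necessary and sufficient condition for the existence of a complete MTD. With one stage and full measurement, the condition is that there are two edge-disjoint spanning trees, one of them perturbable. We then study MTD that leaves all power flows unchanged. For fully measured systems, we determine its optimum at almost every operating point and, if all branches are perturbable, at every operating point with distinct phase angles. In the latter setting, one stage can reduce the dimension to one exactly when the network is generically rigid in the plane. Finally, for one stage, minimizing the number of devices takes polynomial time, but becomes NP-hard when the flows must be preserved.

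## I. INTRODUCTION

The operation of a power grid depends on state estimates computed from remote meters. Bad data detection (BDD) rejects readings that disagree with the network model, but an attacker who knows this model can inject errors that agree with it [2]. Moving target defense (MTD) answers such false data injection (FDI) attacks by changing the model. The operator perturbs branch susceptances with distributed flexible AC transmission system (D-FACTS) devices, so that attacks built on the old values leave a residual [3]–[5]. An MTD is *complete* if every nonzero attack of this kind is detected.

Earlier works have bounded what MTD can achieve. Liu *et al.* [6] expressed completeness as a rank condition. Zhang *et al.* [1] proved that a complete MTD on $n+1$ buses and $l$ branches requires $l\ge 2n$, perturbed branches covering all buses, and no bus attached by a single branch. Liu and Wu [7] gave further necessary conditions, and sufficient conditions for maximum rank based on keeping the perturbed and unperturbed subgraphs free of loops. Li *et al.* [8] and Sun *et al.* [9] identified the role of a spanning tree of perturbed branches. Wang *et al.* [10] introduced multi-stage MTD. With all flows metered and an unlimited number of stages, they showed that completeness is possible exactly when the network has no bridge and the devices contain a spanning tree. Their proof uses $n$ stages, and they search for shorter schedules greedily.

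Another line of work keeps the power flows unchanged, which hides the defense and avoids redispatch. Tian *et al.* [11] introduced this hidden MTD and proved that it is never complete. The authors of [12] report a topological condition for its maximum detection capability and a multi-stage method for reaching it.

In this paper, we compute the exact optimum for a prescribed number of stages. The contributions are the following.

- First, we give a formula for the smallest dimension of the stealthy attack space with arbitrary susceptances, observable meter placement, perturbable branches and number of stages. This replaces the necessary conditions of [1] with a necessary and sufficient one.
- Second, we find a cheapest deployment in polynomial time when there is one stage, or the meters determine all flows, or the susceptances are generic. In the last two cases we also obtain the least number of stages of a complete MTD.
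- Third, for meters that determine all flows, we find the optimum of flow-preserving MTD at almost every operating point. If all branches are perturbable, we prove that the formula holds at *every* operating point with distinct angles. For one stage, we extend the latter result to partial measurement with almost all susceptances. We also show that minimizing the number of devices within a given perturbable set is NP-hard.

Our tools have known sources. The first two contributions use matroid intersection and union [13], whose link with rank-one perturbations is classical [14]. The generic part of the third rests on Lovász's Dilworth truncation theorem [15], in a form close to results of Whiteley [16], Bernstein [17] and Antolini *et al.* [18]. The additional steps here are the reduction of flow-preserving MTD to that setting and the passage from generic to prescribed angles.

Section II describes the models and Section III states the problem. Section IV contains the results, Section V works out a test system, and Section VI concludes.

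## II. SYSTEM MODEL AND THREAT MODEL

We write $S(\cdot)$ for the column span, $R(\cdot)$ for the rank and $\circ$ for the entrywise product. "Almost every" refers to Lebesgue measure. The proofs are collected in the appendices.

### A. System model

**Network.** The network is a connected graph $G=(\mathcal N,\mathcal L)$ with $n+1\ge2$ buses and $l$ branches. Parallel branches are allowed. A state $x\in\mathbb R^n$ lists the phase angles, and the reference bus has angle $0$. Let $A\in\mathbb R^{l\times n}$ be the branch-bus incidence matrix without the reference column, and let $D=\operatorname{diag}(d_e)$ be the nonsingular susceptance matrix. The vector of branch flows is $DAx$. For $Y\subseteq\mathcal L$, let $A_Y$ consist of the rows indexed by $Y$. Then $r(Y)=R(A_Y)$ is the size of a largest forest in $Y$.

**Measurement matrix.** Each of the $m$ meters reads a branch flow or a bus injection. Hence the noiseless readings are

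$$z=Hx,\qquad H=MDA,$$

where each row of $M\in\mathbb R^{m\times l}$ is a signed unit vector or the signed incidence vector of a bus. We assume observability, that is, $R(H)=n$. The meters *determine all flows* if $R(M)=l$, as in a fully measured system.

Let $m_e$ be the column of $M$ for branch $e$, and let $M_Y$ consist of the columns indexed by $Y$. We call $Y$ *metered* if its branches without flow meters form a forest in which each tree has at most one bus without an injection meter. This notion comes from topological observability [20]. It is equivalent to $R(M_Y)=|Y|$ (Lemma A.2).

### B. Threat model

As in [1], the attacker knows $H$ and adds a vector $a=Hc$ to the readings. If the current measurement matrix is $H'$, the attack passes the BDD exactly when $a\in S(H')$. When the defense has several stages, we assume, as in [10], that the same $a$ is injected in all of them.

## III. PROBLEM STATEMENT

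### A. Moving target defense with $k$ stages

Let $P\subseteq\mathcal L$ be the set of perturbable branches, and let $\bar P=\mathcal L\setminus P$. In stage $t=1,\dots,k$, the defender multiplies $d_e$ by a ratio $\lambda_{t,e}$, which gives matrices $D_t$ and $H_t=MD_tA$. An MTD must satisfy $\lambda_{t,e}=1$ on $\bar P$, $\lambda_{t,e}\in[\lambda_{\min},\lambda_{\max}]$ on $P$, and $R(H_t)=n$. Here $0<\lambda_{\min}<1<\lambda_{\max}$.

**Definition 3.1.** The *stealthy attack space* is
$$\mathcal A_s=S(H)\cap S(H_1)\cap\dots\cap S(H_k).$$
The MTD is *complete* if $\mathcal A_s=\{0\}$.

The setting of [1] is $k=1$.

**Definition 3.2.** An MTD is *flow-preserving at $x$* if for each $t$ there is a vector $y_t$ with $D_tA(x+y_t)=DAx$.

We use this definition only when all branch flows at $x$ are nonzero. In that case,

$$\lambda_{t,e}=\frac{(Ax)_e}{(Ax+Ay_t)_e},\qquad A_{\bar P}\,y_t=0. \tag{1}$$

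Conversely, all sufficiently small $y_t$ with $A_{\bar P}y_t=0$ define a flow-preserving MTD through (1).

### B. Problem statement

Let $\delta_k$ be the minimum of $\dim\mathcal A_s$ over all $k$-stage MTDs, and let $\hat\delta_k$ be the minimum over those that are flow-preserving at $x$. We want to determine both numbers and the deployments that attain them. A complete MTD exists exactly when $\delta_k=0$. In the flow-preserving case the reading $z$ belongs to $\mathcal A_s$, so the best possible value is $\hat\delta_k=1$.

## IV. ANALYSIS OF MTD AGAINST FDI ATTACKS

We first compute $\delta_k$. We then derive the conditions for completeness and an optimal deployment. The last subsection treats flow-preserving MTD.

### A. Dimension of the stealthy attack space

Let $\pi$ be a partition of the buses into $|\pi|$ areas. Let $X_\pi$ be the set of branches of $P$ joining different areas, and let $K_\pi$ be the space of states that are constant on each area. Thus $\dim K_\pi=|\pi|-1$. Define

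$$\rho(X)=R([H\ \ M_X])-n,\qquad \zeta(\pi)=\dim\big(HK_\pi+S(M_{X_\pi})\big).$$

The number $\rho(X)$ counts the independent flow errors on $X$ that the BDD can see.

**Theorem 4.1.** *For every observable system, every $P$ and every $k\ge1$,*

$$\delta_k=\max_\pi\big\{k(|\pi|-1)-(k-1)\zeta(\pi)-\rho(X_\pi)\big\}. \tag{2}$$

*Almost every choice of the ratios on $P$ attains this value. In particular, a complete $k$-stage MTD exists if and only if no partition gives a positive term in (2).*

*Proof.* See Appendix B.

Thus, whenever completeness is impossible, a single partition of the buses certifies it.

In most cases the formula has a simpler and constructive form. Call $X$ *removable* if $\rho(X)=|X|$. If $R(M)=l$, then

$$\rho(X)=|X|+r(\mathcal L\setminus X)-n, \tag{3}$$

so $X$ is removable exactly when $G-X$ is connected. A *$k$-forest* is a forest in $P$ that is a union of $k$ removable sets. We consider three cases.

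- **Case 1:** $k=1$.
- **Case 2:** $R(M)=l$.
- **Case 3:** $D$ is *generic*, meaning that it maximizes $R([MDA\ \ M_X])$ among diagonal matrices for every $X\subseteq\mathcal L$. Almost every $D$ is generic.

**Theorem 4.2.** *Let $F=F_1\cup\dots\cup F_k$ be a $k$-forest with each $F_t$ removable. Perturbing exactly $F_t$ in stage $t$, by any nonzero amounts within the limits, gives $\dim\mathcal A_s=n-|F|$. In each of Cases 1–3,*

$$\delta_k=n-\max_{F\text{ a }k\text{-forest}}|F|=\max_\pi\big\{|\pi|-1-k\rho(X_\pi)\big\}. \tag{4}$$

*Proof.* See Appendix C.

**Remark 4.1.** Outside these cases, (4) can fail. Take the complete graph on four buses with $D=I$, all injection meters, and one flow meter on branch 1-2. Let $P$ consist of 1-2, 1-3 and 3-4. On these three branches $\rho$ equals $1$, $1$ and $0$, so no $k$-forest has three branches. Nevertheless, (2) gives $\delta_3=0$. Indeed, $\zeta(\pi)\ge|\pi|-1+\rho(X_\pi)$ by (7) below, so partitions with $\rho(X_\pi)\ge1$ contribute at most $0$. The only other nontrivial partition isolates bus 4, has $\zeta=2$, and contributes $-1$.

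### B. Conditions for completeness

**Theorem 4.3.**

1. *A complete single-stage MTD exists if and only if $P$ contains a removable spanning tree.*
2. *If it exists, then $G$ has edge-disjoint spanning trees $T\subseteq P$ and $T'$ such that $T\cup T'$ is metered. In Cases 2 and 3 the converse holds.*
3. *In Cases 2 and 3, the least number of stages of a complete MTD is*
$$\max_{|\pi|\ge2}\left\lceil\frac{|\pi|-1}{\rho(X_\pi)}\right\rceil,$$
*where a zero denominator means that no number suffices. If $R(M)=l$ and $P=\mathcal L$, one stage suffices for 4-edge-connected networks and two suffice for 3-edge-connected networks.*

*Proof.* See Appendix D.

Taking $P$ to be the set of branches actually perturbed, part 2 implies all three conditions of [1]. Two disjoint spanning trees have $2n$ branches, $T$ covers every bus, and every bus meets both trees. For fully measured systems, the sufficiency of the two trees is essentially the construction of [7]. The connectivity statements in part 3 correspond to the tree-packing results of Tutte and Nash-Williams (see [13]) and Jaeger [21].

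**Remark 4.2.** The conditions of [1] can miss a space of dimension proportional to $n$. Take a connected cubic graph on $g\ge6$ vertices and replace each vertex by a complete graph on five buses. Measure the system fully and let $P=\mathcal L$. Then $l>2n$ and every bus has at least four branches. However, the partition into the $g$ complete graphs has $\rho(X_\pi)=g/2+1$, so $\delta_1\ge g/2-2$. Hence the value $\max\{2n-l,0\}$, quoted in [10] as the single-stage minimum, is in general only a lower bound.

### C. Guidance on the deployment of D-FACTS devices

Suppose that equipping a branch has a nonnegative cost, and let $\delta$ be a target dimension with $\delta_k\le\delta\le n$.

**Algorithm 1.**

1. By weighted matroid intersection, find a cheapest $k$-forest $F$ with $n-\delta$ branches.
2. By matroid partition, split $F$ into removable sets $F_1,\dots,F_k$.
3. Equip $F$, and perturb $F_t$ in stage $t$.

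**Proposition 4.4.** *In Cases 1–3, Algorithm 1 returns a cheapest deployment that achieves $\dim\mathcal A_s\le\delta$. It runs in polynomial time for rational data. The smallest dimension achievable with at most $n_d$ devices is $\max\{\delta_k,n-n_d\}$.*

*Proof.* See Appendix D.

### D. MTD without additional generation cost

A flow-preserving MTD keeps the current dispatch within all generation and flow limits. To describe its detection capability, put

$$\phi(Y)=r(Y)+k\big(r(Y\cup\bar P)-r(\bar P)\big),\qquad Y\subseteq\mathcal L.$$

**Theorem 4.5.** *Suppose that $R(M)=l$ and that all branch flows at $x$ are nonzero. Then*

$$\hat\delta_k\ \ge\ \phi(\mathcal L)-\min_{\{Y_i\}}\sum_i\big(\phi(Y_i)-1\big), \tag{5}$$

*where the minimum is over partitions of $\mathcal L$ into nonempty sets. Equality holds*

1. *for almost every $x$, whatever $P$ is;*
2. *for every $x$ whose $n+1$ phase angles are pairwise distinct, if $P=\mathcal L$.*

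*In both cases almost all sufficiently small $y_t$ in (1) are optimal.*

*Proof.* See Appendices E and F.

The minimum in (5) is the Dilworth truncation of a submodular function, so it can be computed in polynomial time [13, Ch. 48]. Part 2 matters because the operating point is set by the loads and the dispatch. It replaces an unspecified exceptional set by a condition that the operator can check.

For one stage we can also allow partial measurement. Call a branch set *sparse* if it has at most $2j-3$ branches among any $j\ge2$ buses. A sparse set of $2n-1$ branches is a *spanning Laman subgraph*. A graph contains one exactly when it is generically rigid in the plane [19].

**Theorem 4.6.** *Let $P=\mathcal L$, and fix a state $x$ with pairwise distinct angles. For every $D$ if $R(M)=l$, and for almost every $D$ with any other observable meter placement,*

$$\hat\delta_1=2n-\max\{|Y|: Y\text{ is sparse and metered}\}. \tag{6}$$

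*In particular, $\hat\delta_1=1$ if and only if $G$ has a metered spanning Laman subgraph.*

*Proof.* See Appendix G.

When the dimension is one, the only stealthy attacks are multiples of $z$. Protecting a single meter with a nonzero reading then excludes all of them.

**Remark 4.3.** Distinct angles cannot be weakened to nonzero flows. The graph $K_{3,3}$ is a Laman graph. Measure it fully, give one side the angle $0$, and give the other side a common nonzero angle. For any $y$, the branch vector $s_{ij}=y_i+y_j$ satisfies $s\circ Ax\in S(A)$ and $s\circ Ay\in S(A)$. It is nonconstant for almost every $y$, so (9) below gives $\hat\delta_1\ge2$.

Preserving the flows also changes the complexity of deployment.

**Theorem 4.7.** *In a fully measured system with $n\ge2$ and nonzero flows, a single-stage flow-preserving MTD with $\dim\mathcal A_s=1$ perturbs at least $n$ branches. Given the system, $x$ and $P$, deciding whether $n$ branches suffice is NP-complete.*

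*Proof.* See Appendix H.

## V. CASE STUDY

We evaluate the fully measured IEEE 14-bus topology, with $n=13$, $l=20$ and $P=\mathcal L$. Its branches are 1-2, 1-5, 2-3, 2-4, 2-5, 3-4, 4-5, 4-7, 4-9, 5-6, 6-11, 6-12, 6-13, 7-8, 7-9, 9-10, 9-14, 10-11, 12-13 and 13-14. The values below are derived exactly, without simulation.

| Stages $k$ | 1 | 2 | $\ge3$ |
|---|---|---|---|
| $\delta_k$ | 6 | 1 | 1 |
| Fewest devices attaining $\delta_k$ | 7 | 12 | 12 |
| $\hat\delta_k$ at distinct angles | 6 | 4 | 2 |

**Unrestricted MTD.** In (4), the partition into single buses gives $\delta_1\ge6$, and isolating bus 8 gives $\delta_k\ge1$. Let

- $F_1$ = {1-2, 2-3, 4-7, 6-11, 6-12, 9-14},
- $F_2$ = {1-5, 3-4, 4-9, 6-13, 9-10, 13-14}.

Both sets are removable and their union is a forest, so $\delta_2=1$. Adding 2-4 to $F_1$ gives a removable forest with seven branches, so $\delta_1=6$.

**Flow-preserving MTD.** By Theorem 4.5 we may count the redrawings of Appendix F at generic points of $\mathbb R^{k+1}$. The three scale factors of a triangle are equal. After this identification, there remain one free factor for the bridge 7-8 and nine factors on the paths 6-5-4-9, 6-11-10-9 and 6-13-14-9. The three paths must produce the same displacement. This leaves $5$, $3$ and $1$ of the nine factors free for $k=1$, $k=2$ and $k\ge3$, respectively. Thus preserving the flows does not increase the dimension with one stage, but increases it by three with two stages.

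## VI. CONCLUSION

Under the noiseless DC model, we determined the smallest dimension of the stealthy attack space for any observable meter placement, perturbable set and number of stages, and thereby characterized when a complete MTD exists. For flow-preserving MTD we obtained exact formulas under the hypotheses of Theorems 4.5 and 4.6, and showed that optimal deployment is NP-hard. Flow-preserving MTD with partial measurement is not settled here when there are several stages or unperturbable branches. Our results concern exact stealth, and do not bound detection probabilities under noise [24] or cover the AC model.

## APPENDIX A: TWO LEMMAS

We repeatedly use the fact that a matrix with polynomial entries attains its maximum rank at almost every parameter value. The first lemma is a standard argument for spaces of matrices of bounded rank [22].

**Lemma A.1.** *Suppose that $R(Q+\varepsilon Q')\le R(Q)$ for all real $\varepsilon$. If $Qc=0$ and $w^TQ=0$, then $w^TQ'c=0$.*

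*Proof.* Choose bases in which $Q=\operatorname{diag}(I_b,0)$. For $i,j>b$, the minor of $Q+\varepsilon Q'$ on rows $1,\dots,b,i$ and columns $1,\dots,b,j$ equals $\varepsilon Q'_{ij}+O(\varepsilon^2)$. It vanishes identically, so $Q'_{ij}=0$. ∎

**Lemma A.2.** *A set $Y$ is metered if and only if $R(M_Y)=|Y|$.*

*Proof.* A kernel vector of $M_Y$ is a flow on the branches of $Y$ without flow meters that is conserved at every bus with an injection meter. A cycle of such branches carries a nonzero flow of this kind. So does a path of such branches between two buses without injection meters. If neither exists, the support of a nonzero kernel vector would be a forest having a leaf with an injection meter, where conservation fails. ∎

## APPENDIX B: PROOF OF THEOREM 4.1

*Lower bound.* Fix $\pi$ and an MTD. Write $X=X_\pi$, $Z=HK_\pi+S(M_X)$, $\zeta=\dim Z$ and $\rho=\rho(X)$. Since $S(H)+Z=S([H\ M_X])$,

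$$\dim(S(H)\cap Z)=\zeta-\rho. \tag{7}$$

For $c\in K_\pi$, the vector $(D_t-D)Ac$ is supported on $X$. Hence

$$Z=H_tK_\pi+S(M_X)\quad\text{for every }t. \tag{8}$$

Each $H_tK_\pi$ is therefore a subspace of $Z$ of codimension $\zeta-|\pi|+1$. Intersecting these $k$ subspaces with $S(H)\cap Z$ gives
$$\dim\mathcal A_s\ge\zeta-\rho-k(\zeta-|\pi|+1),$$
which is the term of $\pi$ in (2).

*Upper bound.* Regard the ratios on $P$ as free real parameters $\lambda$, and consider the linear system
$$H_tc_t=Hc\qquad(t=1,\dots,k)$$
in $(c,c_1,\dots,c_k)$. For an MTD, its solution space is isomorphic to $\mathcal A_s$.

For $e\in P$, adding the equation $(Ac_t)_e=0$ either raises the maximum rank of this system or does not. By symmetry among the stages, the answer does not depend on $t$. Let $Y$ be the set of $e\in P$ for which it does not. Then, for almost every $\lambda$:

- every solution satisfies $A_Yc_t=0$ for all $t$;
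- for each $e\in P\setminus Y$ and each $t$, some solution has $(Ac_t)_e\ne0$.

Let $\pi$ be the partition into the components of $(\mathcal N,Y)$, and use the notation $X,Z,\zeta,\rho$ above. Note that $X\subseteq P\setminus Y$. Define

$$\Psi_\lambda:\mathbb R^n\times K_\pi^k\to(\mathbb R^m)^k,\qquad(c,c_1,\dots,c_k)\mapsto(H_tc_t-Hc)_t.$$

For almost every $\lambda$, both properties hold, each $H_t$ has rank $n$, and $\Psi_\lambda$ has maximum rank. Fix such a $\lambda$. By the first property, $\ker\Psi_\lambda$ is the entire solution space.

A tuple $(w_1,\dots,w_k)$ is orthogonal to the image of $\Psi_\lambda$ exactly when $w_t\perp H_tK_\pi$ for all $t$ and $\sum_tw_t\perp S(H)$. Apply Lemma A.1 in the direction of $\lambda_{t,e}$. It gives
$$d_e\,(w_t^Tm_e)\,(Ac_t)_e=0$$
for every such tuple and every solution. By the second property, $w_t\perp m_e$ for all $e\in X$. Thus $w_t\perp Z$ by (8).

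It follows that the orthogonal complement of the image is
$$\Big\{(w_t)\in(Z^\perp)^k:\ \sum_tw_t\in(Z+S(H))^\perp\Big\}.$$
Its dimension is $(k-1)(m-\zeta)+(m-n-\rho)$. Therefore

$$\begin{aligned}\dim\mathcal A_s&=n+k(|\pi|-1)-km+(k-1)(m-\zeta)+(m-n-\rho)\\&=k(|\pi|-1)-(k-1)\zeta-\rho.\end{aligned}$$

Together with the lower bound, this proves (2). ∎

## APPENDIX C: PROOF OF THEOREM 4.2

Suppose that stage $t$ perturbs exactly the removable set $F_t$. Then $H_t=H+M_{F_t}\Delta A_{F_t}$ for a nonsingular diagonal matrix $\Delta$. The equation $Hc=H_tc'$ reads
$$H(c-c')=M_{F_t}\Delta A_{F_t}c'.$$
Since $[H\ M_{F_t}]$ has independent columns, it holds exactly when $c=c'$ and $A_{F_t}c=0$. Taking $c=0$ shows that $R(H_t)=n$. Moreover, $\mathcal A_s=\{Hc:A_Fc=0\}$, which has dimension $n-|F|$.

Next we show that $\delta_k\ge|\pi|-1-k\rho(X_\pi)$ for every $\pi$. In Case 1 this is Theorem 4.1. For the other cases, (8) shows that $HK_\pi\subseteq S([H_t\ M_{X_\pi}])$. In the latter space, $S(H_t)$ has codimension $R([H_t\ M_{X_\pi}])-n$. This equals $\rho(X_\pi)$ in Case 2, by (3), and is at most $\rho(X_\pi)$ in Case 3. So each stage imposes at most $\rho(X_\pi)$ linear conditions on $HK_\pi$, and the bound follows.

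Finally, $\rho$ is the rank function of the columns of $M$ modulo $S(H)$, so the removable sets form a matroid. We use two theorems [13, Chs. 41, 42].

- *Matroid union.* The unions of $k$ independent sets of a matroid with rank $\rho$ form a matroid with rank $\rho_k(Y)=\min_{X\subseteq Y}\{|Y\setminus X|+k\rho(X)\}$.
- *Matroid intersection.* The largest common independent set of two matroids on $P$ with ranks $r$ and $\rho_k$ has size $\min_{Y\subseteq P}\{r(P\setminus Y)+\rho_k(Y)\}$.

Since $r(P\setminus Y)+|Y\setminus X|\ge r(P\setminus X)$, a largest $k$-forest $F$ satisfies $|F|\ge r(P\setminus X)+k\rho(X)$ for some $X\subseteq P$. Let $\pi$ be the partition into the components of $(\mathcal N,P\setminus X)$. Then $|\pi|-1=n-r(P\setminus X)$ and $X_\pi\subseteq X$. Hence
$$\delta_k\le n-|F|\le|\pi|-1-k\rho(X_\pi)\le\delta_k.\qquad∎$$

## APPENDIX D: PROOFS OF THEOREM 4.3 AND PROPOSITION 4.4

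*Proof of Theorem 4.3.* Part 1 is (4) with $k=1$.

For part 2, let $T$ be a spanning tree. We have $[H\ M_T]=M[DA\ \ I_T]$, where $I_T$ consists of the columns of the identity indexed by $T$. By the Cauchy–Binet formula, its minor on a set $J$ of $2n$ rows is
$$\sum_{T'\subseteq\mathcal L\setminus T,\ |T'|=n}\pm\det(M_{J,T\cup T'})\det(A_{T'})\prod_{e\in T'}d_e.$$
The monomials are distinct. By Lemma A.2, some minor is a nonzero polynomial exactly when there is a spanning tree $T'$ disjoint from $T$ with $T\cup T'$ metered. This proves necessity for all $D$ and sufficiency in Case 3. In Case 2, sufficiency follows from (3).

The formula in part 3 follows from (4). Now let $R(M)=l$ and $P=\mathcal L$, and let $G$ be $h$-edge-connected. Splitting areas into their components leaves $X_\pi$ unchanged, so it suffices to consider connected areas. For $|\pi|\ge2$, (3) gives
$$\rho(X_\pi)=|X_\pi|-|\pi|+1>(h/2-1)|\pi|.$$
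Thus $k\rho(X_\pi)>|\pi|$ for $(h,k)=(4,1)$ and $(3,2)$. ∎

*Proof of Proposition 4.4.* Apply (4) with the set of equipped branches in place of $P$. A deployment can achieve dimension at most $\delta$ exactly when it contains a $k$-forest with $n-\delta$ branches. This proves optimality and the formula for $n_d$ devices. We may assume $k\le n$, since a forest has at most $n$ branches. Removability is a rank test. Matroid partition and minimum-cost matroid intersection with a prescribed size take polynomially many such tests [13, Chs. 41, 42]. ∎

## APPENDIX E: PROOF OF (5) AND THEOREM 4.5, PART 1

Put $V_0=S(A)$ and $v_0=Ax$. For $t\ge1$, put $V_t=\{Ay:A_{\bar P}y=0\}$ and $v_t=Ay_t$. Given $c$, define $s\in\mathbb R^l$ by $Ac=s\circ v_0$.

Since $R(M)=l$, we have $Hc\in S(H_t)$ exactly when $D_t^{-1}DAc\in S(A)$. By (1), this vector is $s\circ(v_0+v_t)$. As $s\circ v_0\in S(A)$ and $v_t$ vanishes on $\bar P$, the condition is $s\circ v_t\in V_t$. Hence

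$$\mathcal A_s\cong\{s\in\mathbb R^l:\ s\circ v_t\in V_t\text{ for }t=0,\dots,k\}. \tag{9}$$

The generic dimension of this space can be obtained from Lovász's theorem [15], as is done for two subspaces in [18]. We give a direct proof.

For nonempty $Y\subseteq\mathcal L$, let $V_t|_Y$ be the projection of $V_t$ onto the coordinates in $Y$. Then $\sum_{t=0}^k\dim V_t|_Y=\phi(Y)$. Consider
$$\Phi_Y:\mathbb R^Y\to\bigoplus_{t=0}^k\mathbb R^Y/V_t|_Y,\qquad s\mapsto(s\circ v_t|_Y)_t.$$
Its kernel $\Sigma_Y$ contains the constant vectors, and $\Sigma_{\mathcal L}$ is the space in (9). The annihilator of its image is
$$\Omega_Y=\Big\{(\omega_0,\dots,\omega_k):\ \omega_t\in V_t^\perp\text{ is supported on }Y,\ \sum_t\omega_t\circ v_t=0\Big\}.$$
Counting dimensions gives

$$\dim\Omega_Y=\dim\Sigma_Y+k|Y|-\phi(Y). \tag{10}$$

For any partition $\{Y_i\}$ of $Y$, the space $\Omega_Y$ contains $\bigoplus_i\Omega_{Y_i}$. Thus

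$$\dim\Omega_Y\ge\sum_i\big(1+k|Y_i|-\phi(Y_i)\big). \tag{11}$$

For $Y=\mathcal L$, (10) and (11) give (5).

For almost every $(v_0,\dots,v_k)\in\prod_tV_t$, all maps $\Phi_Y$ have maximum rank. Fix such a point. We show by induction on $|Y|$ that some partition attains equality in (11).

If $\dim\Sigma_Y=1$, take the partition with one part. Otherwise choose a nonconstant $s\in\Sigma_Y$, and let $(\omega_t)\in\Omega_Y$. Apply Lemma A.1 while varying a single $v_t$ in a direction $v'\in V_t$. It gives
$$\sum_{e\in Y}\omega_{t,e}\,s_e\,v'_e=0,$$
so $s\circ\omega_t\in V_t^\perp$. Also, $\sum_ts\circ\omega_t\circ v_t=0$. Hence $\Omega_Y$ is invariant under multiplication by $s$, and therefore by every polynomial in $s$.

The indicator of each level set of $s$ is such a polynomial. So $\Omega_Y$ is the direct sum of the spaces $\Omega_{Y'}$ over the level sets $Y'$ of $s$. These are proper subsets of $Y$, and the partitions supplied by induction combine into the required partition.

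Thus $\dim\mathcal A_s$ equals the right side of (5) for almost every $(x,y_1,\dots,y_k)$. By Fubini's theorem, for almost every $x$ it does so for almost all $y_t$, including arbitrarily small ones. ∎

## APPENDIX F: PROOF OF THEOREM 4.5, PART 2

Let $J$ be a graph whose vertices are placed at distinct points $p_i\in\mathbb R^{k+1}$. A *parallel redrawing* [16] is a family of vectors $q_i\in\mathbb R^{k+1}$ with $q_i-q_j\in\mathbb R(p_i-p_j)$ for every edge $ij$. Let $W(J,p)$ be the space of redrawings. Parallel edges do not affect it, so we take $J$ to be simple.

If $P=\mathcal L$, place bus $i$ at $p_i=(x_i,y_{1,i},\dots,y_{k,i})$. A vector $s$ belongs to (9) exactly when some $q$ satisfies $q_i-q_j=s_e(p_i-p_j)$ on every branch $e=ij$. Such a $q$ is unique up to translation, so

$$\dim\mathcal A_s=\dim W(G,p)-(k+1). \tag{12}$$

We show that the smallest value of (12) is the same for all $x$ with distinct angles. The proof removes one vertex at a time, in the tradition of Henneberg's constructions in rigidity theory.

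Let $p_1,\dots,p_h$, with $h\ge2$, be distinct points, no three collinear. Call $q=(q_1,\dots,q_h)$ *skew* if $q_i-q_j\notin\mathbb R(p_i-p_j)$ for some pair, and call that pair skew too. Say that $q$ *extends to* a point $\xi$ if some $q_0$ satisfies $q_i-q_0\in\mathbb R(p_i-\xi)$ for all $i$.

**Lemma F.1.** *If $q$ is not skew, it extends to every point. Suppose that $q$ is skew, and let $\Pi$ be an affine hyperplane containing no $p_i$. Then the points of $\Pi$ to which $q$ extends lie on a line, and there are at most two of them if $h\ge3$.*

*Proof.* If $q_i-q_j=s_{ij}(p_i-p_j)$ for all pairs, summing around each triangle shows that all $s_{ij}$ have a common value $s$. Take $q_0=q_1+s(\xi-p_1)$.

Now let the pair $1,2$ be skew, and suppose that $q_i-q_0=s_i(p_i-\xi)$ for all $i$. Then
$$q_1-q_2=s_2(p_1-p_2)+(s_1-s_2)(p_1-\xi).$$
So $s_1\ne s_2$, and $\xi$ lies in the plane $\Gamma=p_1+\operatorname{span}(p_1-p_2,\,q_1-q_2)$. Since $p_1\notin\Pi$, the set $\Gamma\cap\Pi$ is empty or a line. It remains to treat $h\ge3$.

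Suppose first that $p_3\notin\Gamma$. One of the pairs $i,3$ with $i\in\{1,2\}$ is skew, for otherwise $q_1-q_2$ would be parallel to the plane of $p_1,p_2,p_3$, and that plane would be $\Gamma$. This pair confines $\xi$ to a second plane, through $p_i$ and $p_3$. The two planes meet within a line through $p_i$, and this line meets $\Pi$ at most once.

Suppose next that $p_3\in\Gamma$ and that $q$ extends to some $\xi\in\Pi$. Then $q_i-q_0$ is parallel to $\Gamma$ for $i\le3$. Using an area form on $\Gamma$, put $\beta_{ij}=\det(q_i-q_j,\,p_i-p_j)$. Let $\alpha_1,\alpha_2,\alpha_3$ be the barycentric coordinates on $\Gamma$ with respect to $p_1,p_2,p_3$, and put
$$g=\sum_{i<j\le3}\beta_{ij}\alpha_i\alpha_j.$$
This polynomial does not depend on $\xi$ or $q_0$. It has degree at most two, vanishes at $p_1,p_2,p_3$, and is nonzero because $\beta_{12}\ne0$. From $\sum_i\alpha_i(\xi)=1$ and $\sum_i\alpha_i(\xi)(p_i-\xi)=0$ we get
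$$g(\xi)=\sum_{i\le3}\alpha_i(\xi)\det(q_i-q_0,\,p_i-\xi)=0.$$
If $g$ had three zeros on the line $\Gamma\cap\Pi$, it would be the product of the equation of this line and an affine function. That function would vanish at $p_1,p_2,p_3$, hence identically, which is a contradiction. ∎

For an injective real function $\theta$ on the vertices of $J$, let $\kappa_\theta(J)$ be the minimum of $\dim W(J,p)$ over placements $p_i=(\theta_i,\eta_i)$ with $\eta_i\in\mathbb R^k$. Writing $q_i=(c_i,b_i)$, each edge imposes the $k$ scalar equations

$$(\theta_i-\theta_j)(b_i-b_j)=(c_i-c_j)(\eta_i-\eta_j). \tag{13}$$

Hence almost every $\eta$ attains the minimum, simultaneously for all graphs on subsets of the vertices, and has no three points collinear. Call such a placement *regular*.

**Lemma F.2.** *The number $\kappa_\theta(J)$ is the same for all injective $\theta$.*

*Proof.* We use induction on the number $N$ of vertices. The case $N=1$ is clear, and for graphs with fewer than $N$ vertices we drop the subscript. By symmetry, it suffices to show $\kappa_\theta(J)\le\kappa_{\theta'}(J)$ for injective $\theta,\theta'$.

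At a regular placement for $\theta'$, choose a basis among the equations (13). Translations are solutions, so the basis has fewer than $(k+1)N$ equations. Each belongs to an edge with two ends. Hence there is a vertex $u$ whose edges carry at most $2k+1$ basis equations. Deleting $u$ therefore lowers the rank by at most $2k+1$, and it removes $k+1$ unknowns. Thus
$$j:=\kappa(J-u)-\kappa_{\theta'}(J)\le k.$$

Let $h$ be the degree of $u$. If $h=0$ or $h=1$, adding $u$ raises the dimension by $k+1$ or $1$, respectively, at every placement, and we are done. So let $h\ge2$. If $h=2$, the edges at $u$ carry only $2k$ equations, and $j\le k-1$.

Whenever $p_u$ is not collinear with two of its neighbors, a redrawing of $J$ is determined by its restriction to $J-u$. In particular, $j\ge0$.

Let $J^+$ be obtained from $J-u$ by joining all pairs of neighbors of $u$. Its redrawings are those of $J-u$ that are not skew on these neighbors. They extend to $u$ by Lemma F.1, so $\kappa(J^+)\le\kappa_{\theta'}(J)$. That is,
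$$\kappa(J-u)-\kappa(J^+)\ge j.$$

Now take a regular placement $p$ of $J-u$ for $\theta$. By the last inequality, there is a $j$-dimensional subspace $U\subseteq W(J-u,p)$ all of whose nonzero elements are skew on the neighbors of $u$. Let $\Pi$ be the $k$-dimensional hyperplane of points with first coordinate $\theta_u$. Since $\theta$ is injective, $\Pi$ contains no neighbor of $u$.

Consider the semialgebraic set of pairs $(q,\xi)$ such that $q$ is a unit vector of $U$, $\xi\in\Pi$, and $q$ extends to $\xi$. The dimension of a semialgebraic set is at most the dimension of a projection plus the largest dimension of a fiber, and projections do not raise dimension [23, Ch. 4]. By Lemma F.1, our set has dimension at most $(j-1)+1$ if $h=2$, and at most $j-1$ if $h\ge3$. Both bounds are at most $k-1$.

We can therefore choose $p_u\in\Pi$ outside the projection of this set and off the line through two chosen neighbors. Restriction then embeds $W(J,p)$ in $W(J-u,p)$, with an image that meets $U$ only in $0$. Hence
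$$\kappa_\theta(J)\le\kappa(J-u)-j=\kappa_{\theta'}(J).\qquad∎$$

Translating the placement does not change $W(G,p)$, so we may keep the reference bus at the origin. By (12), for every $x$ with distinct angles, $\hat\delta_k=\kappa_x(G)-(k+1)$, and almost all small $y_t$ attain this value. By Lemma F.2, the value does not depend on $x$. By part 1, it equals the right side of (5). ∎

## APPENDIX G: PROOF OF THEOREM 4.6

Let $f=DAx$, $v_0=Ax$ and $v_1=Ay_1$. By (1),
$$[H\ H_1]=M\operatorname{diag}(f)\,Q,\qquad Q=\big[\operatorname{diag}(v_0)^{-1}A\ \ \ \operatorname{diag}(v_0+v_1)^{-1}A\big].$$
Scale the rows of $Q$ by $v_0\circ(v_0+v_1)$ and subtract the second block from the first. The result is $[\operatorname{diag}(v_1)A\ \ \operatorname{diag}(v_0)A]$. This is the planar rigidity matrix of the points $(y_{1,i},x_i)$ without the two reference columns. Those columns are combinations of the others, so they do not affect row dependencies. Up to the sign of one block, it is also the matrix of (13) for $k=1$.

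The Pollaczek-Geiringer–Laman theorem [19] states that, for almost every planar placement, the rows indexed by $Y$ are independent exactly when $Y$ is sparse. Consequently, independent rows form a sparse set at every placement. By Lemma F.2 applied to each $(\mathcal N,Y)$, all sparse sets are independent for our fixed $x$ and almost every $y_1$.

Let $\mu$ be the maximum in (6). By the Cauchy–Binet formula, each minor of $[H\ H_1]$ has the form
$$\sum_Y\det(M_{I,Y})\det(Q_{Y,J})\prod_{e\in Y}f_e.$$
Only sparse metered sets contribute, so the rank is always at most $\mu$.

Fix $y_1$ small enough to respect the ratio limits, and such that all sparse sets are independent. Then some minor of order $\mu$ is a nonzero polynomial in $f$. Since $f_e=d_ev_{0,e}$ with $v_{0,e}\ne0$, the rank is $\mu$ for almost every $D$. The ratios (1) do not depend on $D$, so $R(H)=R(H_1)=n$ for almost every $D$ as well. If $R(M)=l$, these two equalities and $R([H\ H_1])=R(Q)=\mu$ hold for every $D$. Finally, $\dim\mathcal A_s=2n-R([H\ H_1])$. ∎

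## APPENDIX H: PROOF OF THEOREM 4.7

Suppose that $\dim\mathcal A_s=1$, and let $C$ be the set of perturbed branches. It is nonempty because $n\ge2$. Let $b$ be the number of components of $G-C$. By (1), $y_1$ is constant on each component and differs across every branch of $C$. So each branch of $C$ joins two different components, and $b\ge2$.

Apply (5) with $P=C$. Here $\phi(\mathcal L)=n+b-1$ and $\phi(C)=r(C)+b-1$, while $\phi(\{e\})$ is $2$ on $C$ and $1$ elsewhere. The partition into $C$ and singletons gives $r(C)=n$, so $|C|\ge n$. The partition into singletons gives $|C|\ge n+b-2$. Thus, if $|C|=n$, the following holds:

$(*)$ The buses split into two connected areas, and the branches between them form a spanning tree contained in the perturbable set.

Conversely, given $(*)$, let $y_1$ be a small nonzero multiple of the indicator of the area without the reference bus. Exactly the $n$ tree branches are perturbed. In (9), the condition $s\circ v_1\in V_1$ forces $s$ to be constant on the tree, because both areas are connected. Hence $c$ is a multiple of $x$, and $\dim\mathcal A_s=1$. The problem is therefore equivalent to $(*)$, and belongs to NP.

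We reduce from the NP-complete Exact Cover problem [25]. Given subsets $B_1,\dots,B_g$ of a finite set $E$, with $g\ge2$, it asks whether some of them partition $E$. Create buses $\alpha$ and $\beta$, a bus for each $B_i$, and a bus for each $u\in E$. The perturbable branches are $\alpha\beta$, all $\alpha B_i$ and $\beta B_i$, and $B_iu$ for $u\in B_i$. Add unperturbable branches $\alpha u$ for all $u\in E$. Take $D=I$ and distinct rational angles.

In a split satisfying $(*)$, all element buses lie in the area of $\alpha$. If $\beta$ did too, the other area, being connected, would be a single bus $B_i$. Every other set bus would then miss the cut, which is impossible. So $\alpha$ and $\beta$ are separated.

Consider any split with $\alpha$ and $E$ on one side and $\beta$ on the other. Both areas are connected. The cut contains $\alpha\beta$ and exactly one of $\alpha B_i$ and $\beta B_i$ for each $i$, and these branches form a tree on the buses outside $E$. Its other branches are the $B_iu$ with $B_i$ on the side of $\beta$. The cut is thus a spanning tree exactly when each $u$ lies in exactly one such $B_i$, that is, when these sets form an exact cover. ∎
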